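# The Exact Statistical Limit of Arbitrage under Smooth Non-Gaussian Shocks

Claude

*Autonomous unpublished manuscript*

**Abstract**

Da, Nagel, and Xiu bound the Sharpe ratio of an arbitrageur who learns $N$ alphas from $T$ periods of returns, and show that their bound is attained when idiosyncratic shocks are normal. This paper finds the optimal feasible Sharpe ratio when the standardized shocks are i.i.d. with an unknown, smooth, positive density whose log-likelihood derivatives have all moments. Factor exposures are observed, volatilities are bounded above and below, alphas are polynomially small with mean zero given volatility, and $N^{\lambda}\le T\le N^{1-\lambda}$ for some $\lambda>0$. The common joint law of alpha and volatility is otherwise unrestricted. The optimum is determined by a bivariate Gaussian experiment whose precision is the location-scale Fisher information, and one explicit portfolio attains it asymptotically. For every non-normal density in the class, there are economies in which the Sharpe ratio given by the Gaussian formula vanishes while that of the new portfolio diverges. Whenever the location and scale scores are correlated, there are also economies in which the earlier upper bound diverges although no feasible near-arbitrage exists.

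**Keywords:** Limits to Arbitrage, Weak Alphas, Fisher Information, Adaptive Estimation, Empirical Bayes

## 1 Introduction

An arbitrageur who estimates alphas must decide what to compute from the history of returns. If idiosyncratic returns are normal, their sample means and variances contain everything there is to know. If they are skewed or heavy-tailed, these statistics waste information. Over a large cross-section of weak alphas, that waste can decide whether a near-arbitrage is within reach.

Da, Nagel, and Xiu (2022), hereafter DNX, study this problem in a linear factor model. Their Theorem 1 bounds feasible arbitrage Sharpe ratios by $S(\mathcal G)$, the Sharpe ratio of a Bayesian who is told the factors and all idiosyncratic volatilities. Their Theorem 2 gives a portfolio that earns an explicit value $S^{\rm OPT}$. The two quantities agree under normality. Without normality, their results place the optimum between the two and do not determine it.

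I determine it for shocks with an unknown smooth density, under the conditions summarized in the abstract. Theorem 1 sharpens the upper bound to a quantity $S^{\rm LIM}$. Theorem 2 shows that a portfolio built only from returns and exposures attains $S^{\rm LIM}$, uniformly over the joint law of alphas and volatilities. Hence a feasible near-arbitrage exists if and only if $S^{\rm LIM}$ is unbounded. The shocks themselves need only a finite variance. The sample length may be an arbitrarily small power of $N$, whereas DNX require an exponent above $1/3$.

The result is easiest to read in terms of effective sample size. Let $I$ be the Fisher information for the mean when volatility is known, and $I_*$ the information when it is unknown. Then $1\le I_*\le I$, and $I_*=1$ only for normal shocks. The DNX portfolio earns the Gaussian formula at sample size $T$, while the DNX bound is that formula at $IT$. Suppose volatility is independent of alpha and has a positive Lipschitz density on an interval, and $T$ exceeds $\sqrt N$ by a power of $N$. Then the true limit is the formula at $I_*T$. Each of the two gaps, when present, can separate a vanishing Sharpe ratio from a diverging one.

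The density is held fixed throughout. Densities with kinks or bounded support are not covered, nor are latent exposures or dependent shocks. In particular, I extend the optimality conclusion of DNX, but not their separate statement that their own portfolio earns $S^{\rm OPT}$ when the shocks have no density.

The closest work is DNX and its revision (Da, Nagel, and Xiu, 2024), which build on Ross (1976). To my knowledge, the revision also identifies the optimum only for normal shocks. The reduction of the upper bound to posterior means is theirs.

The paper also relates to empirical Bayes estimation. Jiang and Zhang (2009) and Chen and Wu (2026) bound the regret under normal noise, and Ho (2026) allows unknown variances. Chen, Deb, and Ignatiadis (2026) measure the cost of treating sample averages as normal. Ignatiadis et al. (2023) exploit non-normal replicates and match the Bayes risk in smooth location families. A squared Sharpe ratio, however, measures the *explained* variance of alpha. With weak signals this is a vanishing fraction of the Bayes risk, so matching that risk to first order is not enough. The main technical step here is a Gaussian approximation whose error is small relative to the explained variance, uniformly over priors.

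Several tools are borrowed. Local Gaussian approximation is due to Le Cam (1986). Adaptive estimation goes back to Stone (1975) and Bickel (1982), and my score estimator follows Cox (1985) and Newey (1988). Regressing held-out observations on in-sample statistics follows Coey and Cunningham (2019) and Ignatiadis et al. (2023). Lemma 1 controls the derivatives of a Gaussian mixture functional by the functional itself, as in Jiang and Zhang (2009), and does so through polynomial approximation, as in Chen and Wu (2026).

Section 2 derives the limit. Section 3 constructs the portfolio. Section 4 compares the limit with the Gaussian benchmarks. The appendix contains the formal assumptions and all proofs.

## 2 The Limit of Arbitrage without Normality

### 2.1 A Motivating Calculation

Suppose the individual Sharpe ratios $s_i$ are centered normal with variance $V_s$, and each is observed with independent normal noise of variance $1/\tau$. The expected sum of squared posterior means is $N\tau V_s^2/(1+\tau V_s)$. When signals are weak, the squared Sharpe ratio is therefore proportional to the precision $\tau$.

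A sample mean has precision $T$. An efficient estimator has more, by an amount that can depend on what is known about volatility. This suggests treating alpha and volatility as a joint learning problem.

### 2.2 Model and Feasible Portfolios

Excess returns on $N$ assets follow

$$r_t=\alpha+\beta\gamma+\beta v_t+u_t,\qquad u_{it}=\sigma_i\varepsilon_{it},\qquad t=1,\dots,T. \tag{1}$$

The $N\times K$ matrix $\beta$ is observed. The factor innovations $v_t$ have covariance $\Sigma_v$, and $\Sigma_u=\mathrm{diag}(\sigma_i^2)$. The pairs $(\alpha_i,\sigma_i)$ are i.i.d. from an unknown law $G_N$. The shocks $\varepsilon_{it}$ are i.i.d. with mean zero, variance one, and unknown density $f$.

Assumptions A1 and A2 in the appendix give the details. They allow finite normal mixtures, Student's $t$ with more than two degrees of freedom, and the Gumbel law.

A portfolio $w$ is *feasible* if it is a function of $(\beta,r_1,\dots,r_T)$. For the upper bound, this function may depend on $G_N$ and $f$. The out-of-sample Sharpe ratio is

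$$S(w)=\frac{w^\top(\alpha+\beta\gamma)}{\{w^\top(\beta\Sigma_v\beta^\top+\Sigma_u)w\}^{1/2}},\qquad S(0)=0.$$

A *feasible near-arbitrage* is a sequence of feasible portfolios such that, along a subsequence, the conditional variance tends to zero in probability and the conditional mean exceeds a positive constant with probability tending to one.

For a deterministic sequence $B_N\ge0$, write $A_N\simeq B_N$ if $A_N-B_N=o_P(1+B_N)$.

### 2.3 A Sharp Upper Bound

Let $\psi=-f'/f$. The location-scale score and its information matrix are

$$\dot\ell(x)=\big(\psi(x),\;x\psi(x)-1\big)^\top,\qquad J=\mathrm E\big[\dot\ell(\varepsilon)\dot\ell(\varepsilon)^\top\big].$$

Put $s_i=\alpha_i/\sigma_i$ and consider the experiment

$$Y_i=\theta_i+\xi_i,\qquad \theta_i=(a_i,b_i)^\top=\sqrt T\,(s_i,\log\sigma_i)^\top,\qquad \xi_i\sim\mathcal N(0,J^{-1}), \tag{2}$$

with $\xi_i$ independent of $\theta_i$. Define

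$$S^{\rm LIM}=\Big(N\,\mathrm E\big[\mathrm E(s_i\mid Y_i)^2\big]\Big)^{1/2}. \tag{3}$$

Let $\mathcal H$ be the information generated by $\beta$ and $(r_t,v_t)_{t\le T}$. Set $m=\mathrm E(\alpha\mid\mathcal H)$ and $S(\mathcal H)^2=m^\top\Sigma_u^{-1}m$. The DNX bound $S(\mathcal G)$ is defined in the same way from the larger information set $\mathcal G$ that also contains $\Sigma_u$.

**Theorem 1.** *Under Assumptions A1 and A2, $S(\mathcal H)\simeq S^{\rm LIM}$. Every feasible portfolio satisfies*

$$S(w)\le\big(S(\mathcal H)^2+\gamma^\top\Sigma_v^{-1}\gamma\big)^{1/2}+o_P(1).$$

*If in addition $\beta^\top w=0$, then $S(w)\le S(\mathcal H)+o_P(1)$.*

The two inequalities follow the argument of DNX with a smaller information set. The new content is the evaluation of $S(\mathcal H)$ and its attainability, which comes next.

## 3 Constructing a Portfolio That Attains the Limit

Let $\mathbb P_\beta=\beta(\beta^\top\beta)^{-1}\beta^\top$ and $\mathbb M_\beta=\mathbb I-\mathbb P_\beta$. Set

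$$k=\lceil e^{\sqrt{\log N}}\rceil,\qquad n=T-\lceil T/k\rceil .$$

Let $B$ be the centered cardinal cubic B-spline. It is nonnegative, twice continuously differentiable, and supported on $[-2,2]$, and its integer translates sum to one. Let $\phi(x)$ be the column vector with entries $B(kx-j)$, $|j|\le k^2$. Below, "avg" is the average over $i\le N$ and $t\le n$.

**Algorithm 1.**

S1. *Standardize.* Let $\widehat x_t=\mathbb M_\beta r_t$, and let $\widetilde\sigma_i>0$ solve
$$\frac1n\sum_{t\le n}\frac{\widehat x_{it}^2}{\widehat x_{it}^2+\widetilde\sigma_i^2}=\frac12 .$$
Put $e_{it}=\widehat x_{it}/\widetilde\sigma_i$ and $\widehat\sigma_i^2=\widetilde\sigma_i^2\,\mathrm{avg}(e^2)$.

S2. *Estimate the efficient statistics.* Compute
$$\widehat\Omega=\mathrm{avg}\{\phi(e)\phi(e)^\top\}+k^{-5}\mathbb I,\qquad \widehat\Gamma=\mathrm{avg}\{\phi'(e)(1,e)\},\qquad \widehat W=(\widehat\Gamma^\top\widehat\Omega^{-1}\widehat\Gamma)^{-1}\widehat\Gamma^\top\widehat\Omega^{-1},$$
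$$\widehat Y_i=\sqrt T\Big\{(0,\log\widetilde\sigma_i)^\top+\widehat W\,\frac1n\sum_{t\le n}\phi(e_{it})\Big\}.$$

S3. *Sort and validate.* Partition the plane into a grid of squares of side $1/k$. Let $\widehat\mu_i$ be the average of $\widehat x_{jt}/\widehat\sigma_j$ over dates $t>n$ and over assets $j$ with $\widehat Y_j$ in the same square as $\widehat Y_i$. Set
$$\widehat w=\mathbb M_\beta\,(\widehat\mu_i/\widehat\sigma_i)_{i\le N}.$$

S4. *Add the factors.* Let $\widehat\gamma$ and $\widehat\Sigma_v$ be the sample mean and covariance of $(\beta^\top\beta)^{-1}\beta^\top r_t$. Set
$$\widehat w^{+}=\widehat w+\beta(\beta^\top\beta)^{-1}\widehat\Sigma_v^{-1}\widehat\gamma .$$

If a step is undefined, the algorithm returns the zero portfolio.

Step S2 recovers the observations in (2), up to an affine map common to all assets. Step S3 learns the payoff of each cell from fresh returns, so that map never has to be estimated. The choice of $k$ serves the asymptotic argument and is not tuned for finite samples.

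**Theorem 2.** *Under Assumptions A1 and A2, $\beta^\top\widehat w=0$ and*

$$S(\widehat w)\simeq S^{\rm LIM},\qquad S(\widehat w^{+})\simeq\big((S^{\rm LIM})^2+\gamma^\top\Sigma_v^{-1}\gamma\big)^{1/2}.$$

*The convergence is uniform over the values of $T$, the laws $G_N$, and the laws of $\beta$ allowed by Assumption A1. In particular, with the supremum taken over this class, for every $\epsilon>0$,*

$$\sup\,\mathrm P\big(|S(\widehat w)-S^{\rm LIM}|\ge\epsilon S^{\rm LIM}+\epsilon\big)\to0 .$$

Both bounds in Theorem 1 are therefore sharp. Ignorance of $f$, of $G_N$, and of the factor realizations costs nothing to first order.

**Corollary 1.** *Under Assumptions A1 and A2, a feasible near-arbitrage exists if and only if $\limsup_N S^{\rm LIM}=\infty$.*

## 4 Comparison with the Gaussian Benchmarks

For an independent standard normal $Z$, define

$$S^{\rm OPT}(\tau)^2=N\,\mathrm E\big[\mathrm E(s_i\mid s_i+\tau^{-1/2}Z,\ \sigma_i)^2\big].$$

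The value in Proposition 1 and Theorem 2 of DNX is $S^{\rm OPT}(T)$. Let

$$I=J_{11},\qquad I_*=J_{11}-J_{12}^2/J_{22}.$$

**Proposition 1.** *Suppose Assumptions A1 and A2 hold.*

*(a) $1\le I_*\le I$, and $I_*=1$ if and only if $f$ is normal.*

*(b) $S(\mathcal G)\simeq S^{\rm OPT}(IT)$, and $S^{\rm LIM}\le S^{\rm OPT}(IT)$.*

*(c) Suppose either $\alpha_i$ or $s_i$ is independent of $\sigma_i$. Then*
$$S^{\rm LIM}\ge(1-o(1))\,S^{\rm OPT}(I_*T)-o(1).$$
*In particular, $S^{\rm LIM}\simeq S^{\rm OPT}(IT)$ if $J_{12}=0$, as holds for symmetric $f$.*

*(d) In addition to the independence in (c), suppose $T\ge N^{1/2+\lambda}$ and $\sigma_i$ has a fixed density that is positive and Lipschitz on a compact interval and zero elsewhere. Then $S^{\rm LIM}\simeq S^{\rm OPT}(I_*T)$.*

For normal shocks $I=I_*=1$, and (c) recovers the DNX limit. For Student's $t$ with $\nu$ degrees of freedom,
$$I=I_*=\frac{\nu(\nu+1)}{(\nu-2)(\nu+3)},$$
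so the effective sample doubles at $\nu=3$. For Gumbel shocks, $J_{11}=\pi^2/6$, $J_{12}=-\pi/\sqrt6$, and $J_{22}=1+\pi^2/6$. Then $I\approx1.64$ but $I_*\approx1.02$, so nearly all of the gain in the DNX bound comes from knowing the volatilities.

These constants can change the economic conclusion. Consider the three-point alphas of Example 1 in DNX. Let $\sigma_i$ be uniform on $[1,2]$. Independently, let $\alpha_i=\pm\bar\alpha$ with probability $\rho/2$ each, and $\alpha_i=0$ otherwise. For a constant $\iota>0$, take

$$T=\lceil N^{2/3}\rceil,\qquad \bar\alpha^2=\frac{r\log N}{T},\qquad \rho^2=TN^{-1-r\iota},\qquad r=\frac1{20I}. \tag{4}$$

**Corollary 2.** *Suppose Assumptions A1(a) and A2 hold, and consider the economy (4).*

*(a) If $f$ is not normal and $1<\iota<I_*$, then $S^{\rm OPT}(T)\to0$ while $S(\widehat w)\to\infty$ in probability.*

*(b) If $J_{12}\ne0$ and $I_*<\iota<I$, then $S(\mathcal G)\to\infty$ in probability while $S^{\rm LIM}\to0$.*

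Part (b) with Gumbel shocks shows that boundedness of $S(\mathcal G)$ is not necessary for the absence of feasible near-arbitrage. Corollary 3 of DNX asserts this necessity without listing normality among its hypotheses, so it needs a further restriction on the shocks. Under Assumptions A1 and A2, Corollary 1 gives the condition that is both necessary and sufficient.

## References

Bickel, P. J. (1982). On adaptive estimation. *Annals of Statistics 10*, 647–671.

Chen, J., N. Deb, and N. Ignatiadis (2026). Normal approximations in nonparametric empirical Bayes. arXiv:2605.31599.

Chen, J. and Y. Wu (2026). Sharp regret–Hellinger bounds and optimal rates for Gaussian empirical Bayes via polynomial approximation. arXiv:2605.02070.

Coey, D. and T. Cunningham (2019). Improving treatment effect estimators through experiment splitting. *The World Wide Web Conference*.

Cox, D. D. (1985). A penalty method for nonparametric estimation of the logarithmic derivative of a density function. *Annals of the Institute of Statistical Mathematics 37*, 271–288.

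Da, R., S. Nagel, and D. Xiu (2022). The statistical limit of arbitrage. Working paper, version of February 13.

Da, R., S. Nagel, and D. Xiu (2024). The statistical limit of arbitrage. NBER Working Paper 33070.

Ho, S. C. (2026). Large-scale estimation under unknown heteroskedasticity. arXiv:2507.02293.

Ignatiadis, N., S. Saha, D. L. Sun, and O. Muralidharan (2023). Empirical Bayes mean estimation with nonparametric errors via order statistic regression on replicated data. *Journal of the American Statistical Association 118*, 987–999.

Jiang, W. and C.-H. Zhang (2009). General maximum likelihood empirical Bayes estimation of normal means. *Annals of Statistics 37*, 1647–1684.

Le Cam, L. (1986). *Asymptotic Methods in Statistical Decision Theory*. Springer.

Newey, W. K. (1988). Adaptive estimation of regression models via moment restrictions. *Journal of Econometrics 38*, 301–339.

Ross, S. A. (1976). The arbitrage theory of capital asset pricing. *Journal of Economic Theory 13*, 341–360.

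Strassen, V. (1965). The existence of probability measures with given marginals. *Annals of Mathematical Statistics 36*, 423–439.

Stone, C. J. (1975). Adaptive maximum likelihood estimators of a location parameter. *Annals of Statistics 3*, 267–284.

Zaitsev, A. Yu. (1987). On the Gaussian approximation of convolutions under multidimensional analogues of S. N. Bernstein's inequality conditions. *Probability Theory and Related Fields 74*, 535–566.

## Appendix A Mathematical Proofs

### A.1 Assumptions and Preliminaries

The constants $C_0,\lambda>0$, the dimension $K$, the vector $\gamma$, the law of $v_t$, and the density $f$ do not depend on $N$.

**Assumption A1.**

*(a) The arrays $\beta$, $(v_t)$, $((\alpha_i,\sigma_i))$, and $(\varepsilon_{it})$ are mutually independent. Almost surely, $\max_{i,j}|\beta_{ij}|\le C_0$ and $\lambda_{\min}(\beta^\top\beta)\ge N/C_0$. The $v_t$ are i.i.d. with mean zero and nonsingular covariance $\Sigma_v$.*

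*(b) The pairs $(\alpha_i,\sigma_i)$ are i.i.d., with $C_0^{-1}\le\sigma_i\le C_0$, $|\alpha_i|\le C_0N^{-\lambda}$, and $\mathrm E(\alpha_i\mid\sigma_i)=0$.*

*(c) $N^\lambda\le T\le N^{1-\lambda}$.*

**Assumption A2.** *The $\varepsilon_{it}$ are i.i.d. with mean zero, variance one, and a positive $C^\infty$ density $f$ on $\mathbb R$. Put $\ell(x;u,v)=-v+\log f(e^{-v}x-u)$. There is $\delta>0$ such that, for every partial derivative $\partial^j$ in $(u,v)$ of order at least one,*
$$\sup_{|u|,|v|\le\delta}|\partial^j\ell(\varepsilon;u,v)|$$
*has finite moments of all orders.*

For Student's $t$ these derivatives are bounded. For finite normal mixtures they grow polynomially. For the Gumbel law they are bounded by a polynomial in $|\varepsilon|$ and an exponential random variable.

**Conventions.** Write $L=\log N$, $S=S^{\rm LIM}$, and $x_{it}=\alpha_i+u_{it}$. Positive constants $c,C$ may change from line to line, and $N$ is large. For all such constants, $L^C=o(k^c)$ and $k^C=o(N^c)$.

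A quantity is *negligible* if it is $O(N^{-p})$ for every $p$, uniformly over the laws considered. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability. By a union bound, such an event holds for all assets at once. All arguments apply along arbitrary sequences satisfying A1, which gives the uniformity in Theorem 2.

**Integration by parts.** Suppose $g$ is $C^1$ and both $g(\varepsilon)$ and $(g'-g\psi)(\varepsilon)$ are integrable. Then $gf$ and $(gf)'$ are integrable, so

$$\mathrm E(g'-g\psi)(\varepsilon)=0. \tag{5}$$

At $(u,v)=0$ we have $\nabla\ell=\dot\ell$, and the second derivatives of $\ell$ are $-\psi'$, $-x\psi'$, and $-x\psi-x^2\psi'$. Taking $g=1,\ x,\ x^2,\ \psi,\ x\psi,\ x(x\psi-1)$ in (5) gives

$$\mathrm E\dot\ell(\varepsilon)=0,\qquad \mathrm E[\varepsilon\dot\ell(\varepsilon)]=(1,0)^\top,\qquad \mathrm E\nabla^2\ell(\varepsilon;0,0)=-J. \tag{6}$$

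The matrix $J$ is nonsingular. Indeed, suppose $(u+vx)\psi(x)=v$ for all $x$. If $v\neq0$, the point $x=-u/v$ gives a contradiction. So $v=0$, and then $u=0$.

**Concentration.** Let $Z_t=Z_t(\varepsilon_t)$ be centered, with $|Z_t|\le k^CH(\varepsilon_t)$ for a fixed $H$ such that $H(\varepsilon)$ has all moments. Suppose their average variance is at most $\bar v$, where $\bar v\ge1/k$. Truncation at $T^{1/4}$ and Bernstein's inequality give

$$\Big|T^{-1/2}\sum_{t\le T}Z_t\Big|\le CL\sqrt{\bar v}\quad\text{w.o.p.} \tag{7}$$

**Coupling.** I use the following consequence of Zaitsev (1987) and the coupling theorem of Strassen (1965). Consider a sum of independent centered vectors in $\mathbb R^2$, each of norm at most $\tau$. For each $x>0$, it can be coupled with a centered Gaussian vector of the same covariance so that their distance exceeds $x$ with probability at most $C\exp\{-x/(C\tau)\}$.

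Let $\Delta_i=T^{-1/2}\sum_t\dot\ell(\varepsilon_{it})$. Truncate the scores at $T^{1/4}$ and recenter them. This changes the covariance negligibly and, w.o.p., changes the sum negligibly. Apply the coupling with $\tau=2T^{-1/4}$ and $x=T^{-1/8}$, and rescale the Gaussian vector. On an extended probability space we obtain $\xi_i\sim\mathcal N(0,J^{-1})$ with

$$|J^{-1}\Delta_i-\xi_i|\le N^{-c},\qquad|\xi_i|\le L\quad\text{w.o.p.} \tag{8}$$

The pairs $((\varepsilon_{it})_t,\xi_i)$ are i.i.d. and independent of the other primitives. From now on, $Y_i$ in (2) is built from this $\xi_i$. Put

$$M(y)=\mathrm E(a_i\mid Y_i=y),\qquad V=\mathrm EM(Y_i)^2=TS^2/N .$$

### A.2 Stability of the Posterior Mean

The first lemma concerns only a Gaussian experiment $Y=\theta+\xi$ with a fixed precision matrix $J$, in dimension one or two. The prior is arbitrary, except that the first coordinate $a$ of $\theta$ satisfies $|a|\le N$. Define $M$ and $V$ as above.

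Let $\pi_y$ be the posterior at $y$, and write $h=\theta-y$ under it. Let $\langle\cdot\rangle_y$ denote expectation under $\pi_y$ conditioned on $|h|\le L^2$. For a polynomial $R(h)=\sum_jR_jh^j$, set
$$\|R\|_*=\sum_j|R_j|L^{5|j|}.$$
This norm is submultiplicative and bounds $|R(h)|$ on $|h|\le L^2$.

**Lemma 1.** *There are a set $\mathcal Y$ and a function $D\ge0$ such that $Y\in\mathcal Y$ w.o.p.,*
$$\mathrm ED(Y)^2\le CL^4(V+N^{-18}),$$
*and the following hold for every $y\in\mathcal Y$.*

*(a) If $\|R\|_*,\|\widetilde R\|_*\le\eta\le1$, then*
$$\left|\frac{\langle ae^{R}\rangle_y}{\langle e^{\widetilde R}\rangle_y}-M(y)\right|\le C\eta D(y)+CN^{-9}.$$

*(b) If $|y'-y|\le L^{-6}$, then $|M(y')-M(y)|\le CL^5|y'-y|D(y)+CN^{-9}$.*

*(c) $|\langle a\rangle_y|\le D(y)$ and $\langle a^2\rangle_y-\langle a\rangle_y^2\le2L^5D(y)$.*

*Proof.* Let $\mathcal Y$ be the set where $\pi_y(e^{|h|}\mathbf 1\{|h|>L^2\})\le N^{-10}$. At $y=Y$ this quantity has mean $\mathrm E(e^{|\xi|}\mathbf 1\{|\xi|>L^2\})$, which is negligible. Hence $Y\in\mathcal Y$ w.o.p.

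Let $p$ be the density of $Y$. The Gaussian likelihood gives, for every $z$,

$$M(y+J^{-1}z)=\frac{\pi_y(ae^{z^\top h})}{\pi_y(e^{z^\top h})},\qquad p(y+J^{-1}z)=p(y)\,\pi_y(e^{z^\top h})\,e^{-z^\top J^{-1}z/2}.$$

Let $Q=\{z:\|z\|_\infty\le L^{-2}\}$, fix $y\in\mathcal Y$, and put $F(z)=\langle ae^{z^\top h}\rangle_y$. For $z\in Q$ and $|h|\le L^2$ we have $|z^\top h|\le2$. Therefore, on $Q$,

$$M(y+J^{-1}z)=\frac{F(z)}{\langle e^{z^\top h}\rangle_y}+O(N^{-9}),\qquad p(y)\le Cp(y+J^{-1}z). \tag{9}$$

For a large constant $C_1$, define

$$D(y)=C_1L^2\left\{\Big(\frac1{|Q|}\int_QM(y+J^{-1}z)^2dz\Big)^{1/2}+N^{-9}\right\}$$

on $\mathcal Y$, and $D=0$ elsewhere. The second part of (9) and Fubini's theorem give the bound on $\mathrm ED(Y)^2$.

The key claim is

$$|\langle ah^j\rangle_y|\le L^{5|j|}D(y)\quad\text{for every multi-index } j. \tag{10}$$

Let $F_d$ be the Taylor polynomial of $F$ at zero of degree $d=\lceil L\rceil$. On $Q$,
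$$|F-F_d|\le N\sum_{l>d}2^l/l!\le N^{-9}.$$
Expansion in Legendre polynomials and the Cauchy–Schwarz inequality bound $\sup_Q|F_d|$ by $(d+1)^2$ times the root mean square of $F_d$ on $Q$. With (9), this gives $\sup_Q|F_d|\le D(y)$.

Markov's polynomial inequality states that $\sup|P'|\le d^2\sup|P|$ on $[-1,1]$ for $P$ of degree at most $d$. Each partial derivative therefore multiplies the supremum on $Q$ by at most $d^2L^2\le L^5$. Since $\langle ah^j\rangle_y=\partial^jF_d(0)$ for $|j|\le d$, (10) holds for those $j$. For $|j|>d$, it follows from $|\langle ah^j\rangle_y|\le NL^{2|j|}\le L^{5|j|}N^{-9}$.

By (10) and submultiplicativity, $|\langle a(e^R-1)\rangle_y|\le(e^\eta-1)D(y)$. Also $e^{-\eta}\le\langle e^{\widetilde R}\rangle_y\le e^\eta$, $|\langle a\rangle_y|\le D(y)$, and $\langle a\rangle_y=M(y)+O(N^{-9})$. This proves (a).

Part (b) follows from (9) and (a) with $R=\widetilde R=z^\top h$ and $z=J(y'-y)$. For (c), the variance equals $\langle ah_1\rangle_y-\langle a\rangle_y\langle h_1\rangle_y$, and (10) applies. ∎

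**Lemma 2.** *Under Assumptions A1 and A2, even without the condition $\mathrm E(\alpha_i\mid\sigma_i)=0$,*

$$\mathrm E\big(\sqrt T\,m_i/\sigma_i-M(Y_i)\big)^2\le N^{-c}V+CN^{-18},$$

*and $\mathrm{Var}(\alpha_i\mid\mathcal H)\le CL^4/T$ w.o.p.*

*Proof.* Drop the index $i$. The posterior given $\mathcal H$ is the posterior given $x=(x_t)_{t\le T}$. In this proof, primes denote candidate parameter values.

*Localization.* By Hoeffding's inequality and positivity of $f$, the two sample quartiles of $x$ are w.o.p. within $CL/\sqrt T$ of their population values. Solving for location and scale gives a function $\check\theta(x)$ with $|\check\theta-\theta|\le CL$ w.o.p.

If $\theta'$ is drawn from the posterior, then $(\theta',x)$ has the same law as $(\theta,x)$. Hence $|\theta'-\theta|\le CL$ w.o.p. By (8) and Markov's inequality, w.o.p. the posterior puts mass at least $1-N^{-10}$ on the ball $|\theta'-Y|\le L^2$. On this ball $\alpha'$ varies by at most $CL^2/\sqrt T$, which proves the variance bound.

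*Expansion.* Put $g=\theta'-\theta$ and $(u,v)=g/\sqrt T$. The log-likelihood ratio of $\theta'$ to $\theta$ is

$$\Lambda(g)=\sum_t\big\{\ell(\varepsilon_t;\,u+s(1-e^{-v}),\,v)-\ell(\varepsilon_t;0,0)\big\}.$$

Expand it in $g$ to a fixed order $q\ge1+22/\lambda$. By (6), (7), and $|s|\le CN^{-\lambda}$, the following hold w.o.p.:

- The linear term is $g^\top\Delta+s\Delta_1g_2$. By (8), its coefficient vector is $J\xi+O(N^{-c})$.
- The Hessian at zero is $-J+O(N^{-c})$.
- The coefficients of orders $3,\dots,q$ are $O(T^{-1/2})$.
- On $|g|\le2L^2$, the remainder is at most $CT^{(1-q)/2}L^{2q+2}\le N^{-10}$.

Substitute $g=h+\xi$, where $h=\theta'-Y$. On $|h|\le L^2$ this gives

$$\Lambda=\text{const}-\tfrac12h^\top Jh+R(h)+O(N^{-10}),\qquad\|R\|_*\le N^{-c}.$$

Next, $\sqrt T\alpha'/\sigma=a'e^{R_1(h)}$, where $R_1(h)=(h_2+\xi_2)/\sqrt T$ also has norm at most $N^{-c}$. Consequently, w.o.p.,

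$$\frac{\sqrt T\,m}{\sigma}=\frac{\langle ae^{R+R_1}\rangle_Y}{\langle e^R\rangle_Y}+O(N^{-9})=M(Y)+O\big(N^{-c}D(Y)+N^{-9}\big).$$

The last step uses Lemma 1(a), which holds for all polynomials at once and so applies to random ones. On the exceptional event, both $\sqrt Tm/\sigma$ and $M(Y)$ are bounded by $N$. Squaring and taking expectations completes the proof. ∎

### A.3 Proof of Theorem 1

Let $\mu_i=M(Y_i)/\sqrt T$. These variables are i.i.d. and bounded by $CN^{-\lambda}$. Thus $\mathrm E\|\mu\|^2=S^2$ and $\mathrm{Var}(\|\mu\|^2)\le CN^{-2\lambda}S^2$. Together with Lemma 2, this yields

$$\|\mu\|=S+o_P(1),\qquad\|\Sigma_u^{-1/2}m-\mu\|=o_P(1+S). \tag{11}$$

Hence $S(\mathcal H)\simeq S$.

A feasible $w$ is $\mathcal H$-measurable. Given $\mathcal H$, the $\alpha_i-m_i$ are independent and centered, with variances at most $CN^{-2\lambda}$. So $w^\top(\alpha-m)=O_P(N^{-\lambda})\|w\|$. Define the stacked vectors

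$$\Phi(w)=(\Sigma_u^{1/2}w,\ \Sigma_v^{1/2}\beta^\top w),\qquad\Psi=(\Sigma_u^{-1/2}m,\ \Sigma_v^{-1/2}\gamma).$$

With the convention $0/0=0$,

$$S(w)=\frac{\Phi(w)^\top\Psi}{\|\Phi(w)\|}+o_P(1). \tag{12}$$

The Cauchy–Schwarz inequality gives the first bound. If $\beta^\top w=0$, only the first block contributes, which gives the second. ∎

### A.4 Proofs of Theorem 2 and Corollary 1

Let $\chi(x)=x^2/(1+x^2)$, and let $\kappa>0$ solve $\mathrm E\chi(\varepsilon/\kappa)=1/2$. Put $z_{it}=\varepsilon_{it}/\kappa$ and $A=\mathrm{diag}(\kappa,1)$.

**Lemma 3.** *Under Assumptions A1 and A2, $\max_i|\widehat\sigma_i/\sigma_i-1|=o_P(1)$. There is a random vector $y_0$ such that, with probability tending to one, for all $i$,*

$$|A(\widehat Y_i-y_0)-Y_i|\le CLk^{-1/2}+N^{-c}|a_i|. \tag{13}$$

*Proof.* The sample bounds below hold for all $i$ on an event whose probability tends to one. Put $\delta_i=|s_i|+L/\sqrt T$.

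*Step 1: residuals and preliminary scales.* We have $\widehat x_t=x_t-\mathbb P_\beta x_t$. The entries of $x_t$ are i.i.d., centered, and independent of $\beta$, so $\mathrm E\|\mathbb P_\beta x_t\|^2\le C$. Since $(\mathbb P_\beta)_{ii}\le C/N$, the error $\zeta_t=\max_i|\widehat x_{it}-x_{it}|$ satisfies $\mathrm E\zeta_t^2\le C/N$. Hence

$$\frac1n\sum_{t\le n}\zeta_t\le\Big(\frac1n\sum_{t\le n}\zeta_t^2\Big)^{1/2}\le\sqrt{L/N}\le N^{-c}T^{-1/2}. \tag{14}$$

Evaluate the left side of the equation in S1 at the scale $\kappa\sigma_ie^{-d}$, where $|d|\le1$ depends only on $s_i$. Since $\chi$ is bounded and Lipschitz, (7) and (14) show that it equals $\mathrm E\chi(e^dz)+O(\delta_i)$. This expectation equals $1/2$ at $d=0$ and has a positive derivative there. Take $d=\pm C_2\delta_i$ with $C_2$ large. Monotonicity then gives

$$d_i:=\log(\kappa\sigma_i/\widetilde\sigma_i)=O(\delta_i),\qquad e_{it}=e^{d_i}(z_{it}+s_i/\kappa)+O(\zeta_t). \tag{15}$$

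By (14), (15), and the law of large numbers, $\mathrm{avg}(e^2)\to\kappa^{-2}$ in probability. This proves the claim about $\widehat\sigma_i$.

*Step 2: population weights.* Define
$$g(z)=A\dot\ell(\kappa z),\qquad\Omega=\mathrm E[\phi(z)\phi(z)^\top]+k^{-5}\mathbb I,\qquad\Gamma=\mathrm E[\phi'(z)(1,z)].$$
By (5), $\Gamma=\mathrm E[\phi(z)g(z)^\top]$. Therefore $\Gamma^\top\Omega^{-1}$ minimizes

$$\mathrm E|g(z)-\Theta\phi(z)|^2+k^{-5}\|\Theta\|_F^2 \tag{16}$$

over matrices $\Theta$.

To bound the minimum, let column $j$ of $\Theta$ be $g(j/k)\mathbf 1\{|g(j/k)|\le k\}$. The penalty is then $O(1/k)$. Let $H\ge1$ bound the first and second derivatives in A2, with all moments finite. The identity
$$\dot\ell(x-u)=\nabla\ell(x;u,0)-(0,\,u\,\partial_u\ell(x;u,0))^\top$$
shows that, whenever $B(kz-j)\ne0$,
$$|g(j/k)|\le CH(\varepsilon),\qquad|g(j/k)-g(z)|\le CH(\varepsilon)/k .$$

So $|g-\Theta\phi|\le CH$ always. On the event $\{CH\le k,\ |z|\le k-1\}$, whose complement has probability $O(k^{-2})$, the partition of unity gives $|g-\Theta\phi|\le CH/k$. By Cauchy–Schwarz, the minimum of (16) is $O(1/k)$.

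It follows that $\Gamma^\top\Omega^{-1}\Gamma=AJA+O(k^{-1/2})$. The matrix $W=(\Gamma^\top\Omega^{-1}\Gamma)^{-1}\Gamma^\top\Omega^{-1}$ thus satisfies

$$W\Gamma=\mathbb I_2,\qquad\|W\|\le k^C,\qquad\mathrm E|W\phi(z)-A^{-1}J^{-1}\dot\ell(\varepsilon)|^2\le C/k. \tag{17}$$

*Step 3: sample weights and linearization.* The functions averaged in $\widehat\Omega$ and $\widehat\Gamma$ have suprema and Lipschitz constants at most $k^C$. By (7), (14), and (15), $\widehat\Omega-\Omega$ and $\widehat\Gamma-\Gamma$ are $O(N^{-c})$. Both $\Omega^{-1}$ and $\widehat\Omega^{-1}$ have norm at most $k^5$. Hence $\widehat W$ is well defined and $\widehat W-W=O(N^{-c})$.

Let $\nu_i=n^{-1}\sum_{t\le n}\{\phi(z_{it})-\mathrm E\phi(z)\}$, which is $O(k^CL/\sqrt T)$. For $|u|,|v|\le1$, the first two derivatives of $(u,v)\mapsto\phi(e^v(z+u))$ are bounded by $k^C$, uniformly in $z$. Also,
$$\frac1n\sum_{t\le n}\phi'(z_{it})(1,z_{it})=\Gamma+O(k^CL/\sqrt T).$$
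Taylor's theorem, with (14) and (15), gives

$$\frac1n\sum_{t\le n}\phi(e_{it})-\mathrm E\phi(z)=\nu_i+\Gamma(s_i/\kappa,d_i)^\top+O(N^{-c}\delta_i).$$

The right side is $O(k^C\delta_i)$, so multiplying it by $\widehat W$ in place of $W$ adds an error $O(N^{-c}\delta_i)$. Put $y_0=\sqrt T\{(0,\log\kappa)^\top+\widehat W\,\mathrm E\phi(z)\}$. Since $\log\widetilde\sigma_i+d_i=\log\kappa+\log\sigma_i$,

$$\widehat Y_i-y_0=A^{-1}\theta_i+\sqrt T\,W\nu_i+O\big(N^{-c}(L+|a_i|)\big).$$

Finally, $\sqrt TW\nu_i-A^{-1}J^{-1}\Delta_i$ is a sum of independent centered terms. By (17) and $T-n=O(T/k)$, its total variance is $O(1/k)$. By (7) it is $O(Lk^{-1/2})$ w.o.p. Combining this with (8) proves (13). ∎

**Proof of Theorem 2.** For vectors, write $p\approx q$ if $\|p-q\|=o_P(1+S)$. Let $\Pi$ be the orthogonal projection of $\mathbb R^N$ onto vectors that are constant within each cell of S3. Its rank $n_c$ is the number of occupied cells.

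With probability tending to one, for all $i$, (13) holds, $Y_i\in\mathcal Y$, and $|\xi_i|\le L$. Work on this event. It implies $|M(Y_i)-a_i|\le2L^2$.

*Step 1: the cells retain the signal.* Let $y_i'$ be the image of the center of asset $i$'s square under $y\mapsto A(y-y_0)$. Then $|y_i'-Y_i|$ obeys the bound in (13). Define

$$\sqrt T\,\mu_i'=\begin{cases}M(y_i'),&|y'_{i1}|\le k,\\ y'_{i1},&|y'_{i1}|>k.\end{cases}$$

This vector is constant within cells, so $\Pi\mu'=\mu'$.

In the first case $|a_i|\le2k$. Hence $|y_i'-Y_i|\le CLk^{-1/2}$, and Lemma 1(b) applies. In the second case $|a_i|\ge k/2$, and both $y'_{i1}$ and $M(Y_i)$ equal $a_i(1+o(1))$, uniformly in $i$. Therefore

$$\|\mu'-\mu\|^2\le\frac{CL^{12}}{kT}\sum_iD(Y_i)^2+o(1)(1+\|\mu\|^2).$$

By Lemma 1, the first term has expectation at most $CL^{16}k^{-1}(1+S^2)$. So $\mu'\approx\mu$, and consequently $\Pi\mu\approx\mu$.

*Step 2: few cells are occupied.* For assets with $|a_i|\le k$, the points $\widehat Y_i$ lie in a rectangle with sides $Ck$ and $C\sqrt T$. They occupy at most $Ck^3\sqrt T$ cells. Every other asset has $|\mu_i|\ge k/(2\sqrt T)$, so there are at most $4T\|\mu\|^2/k^2$ of them. Hence

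$$\frac{k\,n_c}{T}\le\frac{Ck^4}{\sqrt T}+\frac{4\|\mu\|^2}{k}=o_P(1+S^2). \tag{18}$$

*Step 3: validation recovers the signal.* Let $\widehat\Sigma=\mathrm{diag}(\widehat\sigma_i^2)$, and let $\bar u$ be the average of $u_t$ over $t>n$. Then

$$\widehat\mu=\Pi\widehat\Sigma^{-1/2}\big\{m+(\alpha-m)-\mathbb P_\beta\alpha+\mathbb M_\beta\bar u\big\}.$$

The matrices $\Pi$ and $\widehat\Sigma$ depend only on $\beta$ and $(x_t)_{t\le n}$. With probability tending to one, $\|\widehat\Sigma^{-1}\|\le C$. The four terms behave as follows.

- By (11), Lemma 3, and Step 1, $\Pi\widehat\Sigma^{-1/2}m\approx\mu$.
- Given $\mathcal H$, the second term has expected squared norm $\sum_i\Pi_{ii}\widehat\sigma_i^{-2}\mathrm{Var}(\alpha_i\mid\mathcal H)$. By Lemma 2, this is at most $CL^4n_c/T$ with probability tending to one.
- The third term is $o_P(1)$, because $\mathrm E\|\mathbb P_\beta\alpha\|^2=K\,\mathrm E\alpha_1^2\to0$.
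- Given $\beta$, $\alpha$, $\Sigma_u$, and the first $n$ periods, the fourth term has expected squared norm at most $C\|\widehat\Sigma^{-1}\|\,kn_c/T$.

The conditional Markov inequality and (18) give $\widehat\mu\approx\mu$.

*Step 4: hedging preserves the signal.* Put $\widetilde w_i=\mu_i\exp(-Y_{i2}/\sqrt T)$. Since $\exp(-Y_{i2}/\sqrt T)=\sigma_i^{-1}(1+O(L/\sqrt T))$,
$$\widehat\Sigma^{-1/2}\widehat\mu\approx\Sigma_u^{-1/2}\mu\approx\widetilde w .$$
The $\widetilde w_i$ are i.i.d. and independent of $\beta$. Because $\mu_i=\mathrm E(s_i\mid Y_i)$,

$$\mathrm E\widetilde w_i=\mathrm E\big[s_ie^{-Y_{i2}/\sqrt T}\big]=\mathrm E(\alpha_i/\sigma_i^2)\;\mathrm Ee^{-\xi_{i2}/\sqrt T}=0 .$$

Thus $\mathrm E\|\mathbb P_\beta\widetilde w\|^2=K\,\mathrm E\widetilde w_1^2\to0$. With (11), this yields

$$\Sigma_u^{1/2}\widehat w\approx\Sigma_u^{-1/2}m. \tag{19}$$

*Step 5: Sharpe ratios.* For any vectors $p$ and $q$,
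$$\|q\|-2\|p-q\|\le p^\top q/\|p\|\le\|q\| .$$
Applying this to (19), and using (11) and (12), gives $S(\widehat w)\simeq S$.

The factor estimate in S4 differs from $\gamma+v_t$ by $(\beta^\top\beta)^{-1}\beta^\top x_t$, whose second moment is $O(1/N)$. So $\widehat\gamma$ and $\widehat\Sigma_v$ are consistent. The added position has norm $O_P(N^{-1/2})$ and factor exposure $\widehat\Sigma_v^{-1}\widehat\gamma$. Hence $\Phi(\widehat w^+)\approx\Psi$, and the same inequality proves the claim for $\widehat w^+$. ∎

**Proof of Corollary 1.** If $S$ is bounded, Theorem 1 bounds every feasible Sharpe ratio from above in probability. This excludes a near-arbitrage.

Suppose instead that $S\to\infty$ along a subsequence. By Step 3, (11), and (19), each of $\|\widehat\mu\|^2$, $\widehat w^\top\alpha$, and $\widehat w^\top\Sigma_u\widehat w$ equals $S^2(1+o_P(1))$. The feasible portfolio $\widehat w/\|\widehat\mu\|^2$ then has conditional mean tending to one and conditional variance tending to zero, in probability. ∎

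### A.5 Proof of Proposition 1

Drop the index $i$.

**Part (a).** By (6), the projection of $\varepsilon$ on the two scores has variance $(J^{-1})_{11}=1/I_*$. Hence $I_*\ge1$. The inequality $I_*\le I$ holds by definition.

If $I_*=1$, then $\varepsilon$ lies in the span of the scores, so $(u+vx)\psi(x)=x+v$ for some $u,v$ and all $x$. If $v\ne0$, the point $x=-u/v$ gives $u=v^2$. Then $\psi$ is constant, which is impossible for a density on $\mathbb R$. So $v=0$, $\psi$ is linear, and $f$ is normal. Conversely, a normal $f$ has $J=\mathrm{diag}(1,2)$.

**Part (b).** Given $\sigma$, the observation $Y$ reveals $\xi_2$, and $\mathrm{Var}(\xi_1\mid\xi_2)=1/I$. Therefore
$$N\,\mathrm E[\mathrm E(s\mid Y,\sigma)^2]=S^{\rm OPT}(IT)^2,$$
and Jensen's inequality gives $S\le S^{\rm OPT}(IT)$.

Lemma 2 is uniform over priors. Apply it to the prior conditional on $\sigma$, and then integrate over $\sigma$. The argument for (11) gives $S(\mathcal G)\simeq S^{\rm OPT}(IT)$.

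**A comparison used in (c) and (d).** Write $\xi_2=\omega\xi_1+\varsigma_0Z$, with $Z$ standard normal and independent of $\xi_1$. For $\varsigma\in\{\varsigma_0,N^{\lambda/4}\}$, define
$$U=b-\omega a+\varsigma Z,\qquad M_\varsigma=\mathrm E(a\mid Y_1,U).$$
When $\varsigma=\varsigma_0$, we have $U=Y_2-\omega Y_1$, so $M_\varsigma=M(Y)$. The larger value of $\varsigma$ amounts to adding independent noise, so $\mathrm EM_\varsigma^2\le V$.

Let $M_*=\mathrm E(a\mid Y_1,\sigma)$ and $V_*=\mathrm EM_*^2=TS^{\rm OPT}(I_*T)^2/N$. Apply Lemma 1 to the scalar experiment $Y_1$, conditionally on $\sigma$. Write $\langle\cdot\rangle$ and $D_*$ for the resulting objects, so that $\mathrm ED_*^2\le CL^4(V_*+N^{-18})$.

Fix the realized parameters, and label a candidate $(\alpha',\sigma')$ by $(p,b')$. Here $p=\sqrt T\alpha'/\sigma$ if $\alpha$ is independent of $\sigma$, and $p=a'$ if $s$ is. Under the prior, $p$ and $b'$ are independent, and $p$ has the law of $a$ given $\sigma$. In the first case $a'=p\,e^{(b-b')/\sqrt T}$.

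By the posterior-draw argument of Lemma 2, w.o.p. the posterior given $(Y_1,U)$ puts mass at least $1-N^{-10}$ on the window
$$|p-Y_1|\le L^2,\qquad|b'-b|\le\varsigma L^3.$$
Write $O^1(\cdot)$ for a bound on a function and its derivative in $p$. On the window, $|p|\le C\sqrt TN^{-\lambda}+2L^2$. Hence $a'-p=O^1(N^{-c})$, and $a'$ equals $p$ times a factor $1+O(N^{-c})$ that does not depend on $p$. Replacing $a'$ by $p$ in the log-likelihood
$$-\tfrac12I_*(Y_1-a')^2-(U-b'+\omega a')^2/(2\varsigma^2)$$
therefore changes it by $O^1(N^{-c})$.

Let $G_b$ be the law of $b$, and put
$$q(p)=\int_{|b'-b|\le\varsigma L^3}\exp\Big\{-\frac{(U-b'+\omega p)^2}{2\varsigma^2}\Big\}\,G_b(db').$$
The logarithmic derivative of the integrand in $p$ is $O(L^3/\varsigma)$. Integrating out $b'$ gives, w.o.p.,
$$M_\varsigma=\frac{\langle p\,q(p)g_1(p)\rangle}{\langle q(p)g_2(p)\rangle}+O(N^{-9}),\qquad g_1,g_2=1+O^1(N^{-c}).$$

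Suppose that

$$|(\log q)'(p)|\le N^{-c}\quad\text{for }|p-Y_1|\le L^2. \tag{20}$$

Then $q(p)/q(Y_1)$ can be absorbed into $g_1$ and $g_2$. For any Lipschitz $g$, we have $|\mathrm{Cov}(p,g(p))|\le\mathrm{Lip}(g)\mathrm{Var}(p)$. Lemma 1(c) then gives

$$|M_\varsigma-M_*|\le N^{-c}D_*+CN^{-9}. \tag{21}$$

**Part (c).** For $\varsigma=N^{\lambda/4}$, the bound on the logarithmic derivative of the integrand implies (20). So (21) holds w.o.p., and
$$\sqrt V\ge(\mathrm EM_\varsigma^2)^{1/2}\ge(1-o(1))\sqrt{V_*}-CN^{-9}.$$
Multiplying by $\sqrt{N/T}$ proves the inequality. If $J_{12}=0$, then $I_*=I$, and (b) supplies the matching upper bound.

**Part (d).** Take $\varsigma=\varsigma_0$. Let $\mathcal E$ be the event that $Y_2$ lies within $2\varsigma_0L^3$ of an endpoint of the support of $b$.

Outside $\mathcal E$, w.o.p. the integration window lies inside that support. On the window, the density of $b'$ is constant up to a factor $1+O(L^3/\sqrt T)$. The Gaussian kernel in $q$ is centered within $CL^2$ of $b$. Its Lebesgue integral over the window is therefore constant in $p$, up to an error that is negligible together with its derivative. Thus (20) holds, and (21) gives

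$$\frac NT\,\mathrm E[M(Y)^2\mathbf 1_{\mathcal E^c}]\le(1+o(1))\,S^{\rm OPT}(I_*T)^2+o(1).$$

The density of $Y_2$ is at most $C/\sqrt T$. Jensen's inequality and the independence assumption give
$$\mathrm E[M(Y)^2\mathbf 1_{\mathcal E}]\le\mathrm E[a^2\mathbf 1_{\mathcal E}]\le CL^3T^{-1/2}\,\mathrm Ea^2 .$$
By Lemma 1(c),
$$\mathrm Ea^2=V+\mathrm E\,\mathrm{Var}(a\mid Y)\le V+CL^7\sqrt V+N^{-7}.$$
Since $T\ge N^{1/2+\lambda}$,

$$\frac NT\,\mathrm E[M(Y)^2\mathbf 1_{\mathcal E}]\le\frac{CL^3S^2}{\sqrt T}+\frac{CL^{10}S\sqrt N}{T}+o(1)=o(1+S^2).$$

Adding the two contributions gives $S\le(1+o(1))S^{\rm OPT}(I_*T)+o(1)$. Part (c) gives the reverse inequality. ∎

### A.6 Proof of Corollary 2

The economy (4) satisfies Assumption A1 and the conditions of Proposition 1(d), with $\lambda=1/6$. Fix $j\in\{1,I_*,I\}$ and put $x=jT\bar\alpha^2/\sigma^2$. Bayes' rule gives

$$S^{\rm OPT}(jT)^2=N\rho^2\,\mathrm E\left[\frac{\bar\alpha^2}{\sigma^2}\,Q(x)\right],\qquad Q(x)=\mathrm E_Z\,\frac{e^{-x}\sinh^2(\sqrt xZ)}{1-\rho+\rho e^{-x/2}\cosh(\sqrt xZ)}.$$

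The reciprocal of the denominator lies between $1-\rho e^{-x/2}\cosh(\sqrt xZ)$ and $1/(1-\rho)$. The normal moment generating function gives
$$\mathrm E_Z[e^{-x}\sinh^2(\sqrt xZ)]=\sinh x,\qquad \mathrm E_Z[e^{-3x/2}\sinh^2(\sqrt xZ)\cosh(\sqrt xZ)]=e^x\sinh x\cosh x .$$
Therefore
$$(1-\rho e^{2x})\sinh x\le Q(x)\le\frac{\sinh x}{1-\rho}.$$

Under (4), $\rho e^{2x}\le CN^{-1/6+1/10}\to0$, uniformly in $\sigma$. Since $\sigma$ is uniform on $[1,2]$,

$$S^{\rm OPT}(jT)^2=(1+o(1))\,rL\,N^{-r\iota}\,\mathrm E\big[\sigma^{-2}\sinh(jrL/\sigma^2)\big]=N^{r(j-\iota)+o(1)}.$$

This tends to zero for $j<\iota$ and to infinity for $j>\iota$. Both claims now follow from Proposition 1 and Theorem 2. ∎
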